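# On the Lagrange Remainder for Non-Cartesian Nodes and Dual Feasible Bases of Discrete Moment Problems in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multivariate discrete moment problem in which the moments of an $s$-variate distribution on a finite grid are known up to total order $m$, together with some higher moments of its univariate marginals. Nagy and Prékopa derived dual feasible bases for this problem from a remainder formula for Lagrange interpolation on Cartesian node sets. We extend their formula to a larger family, the saturated sets, and show that no other basis has a formula of this form. For objective functions whose divided differences of the minimal unknown orders have prescribed signs, we obtain a necessary and sufficient condition for a saturated basis to be dual feasible for the whole class. When these divided differences are nonnegative, we extend the bivariate Min and Max Algorithms to every dimension, keeping all mixed moments. If $s\ge2$ is fixed and no higher marginal moments are used, then $2^{\Theta(m^{s-1})}$ saturated bases are dual feasible for this class, in each of the minimization and maximization problems. For $s\ge3$ at most two of them are Cartesian, and none is in the maximization problem when $m$ is odd.

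**Keywords:** Discrete moment problem, Multivariate Lagrange interpolation, Divided differences, Dual feasible bases, Expectation bounds

## 1 Introduction

Let $X=(X_1,\dots,X_s)$, $s\ge2$, take its values in $Z=Z_1\times\dots\times Z_s$, where $Z_j=\{z_{j0}<\dots<z_{jn_j}\}$. For $\alpha\in\mathbb N^s$, $\mathbb N=\{0,1,\dots\}$, we write $z^\alpha=z_1^{\alpha_1}\cdots z_s^{\alpha_s}$ and $|\alpha|=\alpha_1+\dots+\alpha_s$. Vectors are compared componentwise, and $e_j$ is the $j$th unit vector. We call $\alpha$ *mixed* if at least two of its components are positive, and *pure* otherwise.

Fix integers $1\le m\le m_j\le n_j$, $j=1,\dots,s$. The moments $\mu_\alpha=E[X^\alpha]$ are supposed to be known for $\alpha$ in
$$H=\{\alpha:\ |\alpha|\le m\}\cup\{ke_j:\ 0\le k\le m_j,\ j=1,\dots,s\}.\tag{1}$$
The sharp bounds on $E[f(X)]$ are the optimum values of the multivariate discrete moment problem
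$$\min(\max)\sum_{z\in Z}f(z)p_z\quad\text{subject to}\quad\sum_{z\in Z}z^\alpha p_z=\mu_\alpha\ \ (\alpha\in H),\qquad p_z\ge0\ \ (z\in Z).\tag{2}$$

Let $\Pi_H$ be the span of the monomials $z^\alpha$, $\alpha\in H$. We identify the columns of (2) with the points of $Z$. A set $B\subset Z$ is then a basis if and only if every $f$ has a unique interpolant $L_Bf\in\Pi_H$ on $B$. It is dual feasible in the minimization problem if and only if $f\ge L_Bf$ on $Z$. In that case
$$E[f(X)]\ge E[L_Bf(X)],\tag{3}$$
and the right hand side is a linear combination of the known moments. The bound is sharp when $B$ is primal feasible as well. For maximization the inequalities are reversed.

The minimal elements of $\mathbb N^s\setminus H$ form the set
$$\Gamma=\{\gamma\text{ mixed}:\ |\gamma|=m+1\}\cup\{(m_j+1)e_j:\ j=1,\dots,s\}.\tag{4}$$
Let $\mathcal F$ be the class of functions on $Z$ whose divided differences of all orders $\gamma\in\Gamma$ are nonnegative. A basis is *dual feasible for a class* if it is dual feasible for each member of the class.

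In one variable Prékopa (1990) described all dual feasible bases, for functions with positive divided differences of order $m+1$. The multivariate problem goes back to Prékopa (1992, 1998). Our starting point is Theorem 3.1 of Nagy and Prékopa (2000), published as Mádi-Nagy and Prékopa (2004). It expresses $f-L_Bf$ by divided differences of the orders (4) when $B$ is *Cartesian*, that is,
$$B=\{(x_{1\alpha_1},\dots,x_{s\alpha_s}):\ \alpha\in H\}\tag{5}$$
for some enumerations $x_{j0},x_{j1},\dots$ of the sets $Z_j$. (See Dyn and Floater (2014) for interpolation on such sets.) For $s=2$ the Min and Max Algorithms of Nagy and Prékopa turn this formula into many dual feasible bases. Mádi-Nagy (2009) carried the Min Algorithm over to higher dimensions for a different problem, in which the only mixed moments are bivariate ones involving $X_1$.

For problem (2) itself Cartesian bases cannot give much more. We show that for $s\ge3$ they allow at most two choices of the mixed factors in the remainder, and that none of them is dual feasible for $\mathcal F$ in the maximization problem if $m$ is odd. We remove this obstacle by determining all bases that have a remainder formula of the Nagy–Prékopa form. This gives dual feasible bases for $\mathcal F$ in both problems, for all $s$, $m$ and $m_j$.

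The node sets that arise are known in algebra, where they correspond to polarizations of Artinian monomial ideals; see Almousa, Fløystad and Lohne (2022). Fieldsteel and Schenck (2017) obtain unisolvent sets by specializing squarefree monomial ideals, and related point sets are studied by Li, Zhang and Dong (2011) and Mészáros (2019). What we add is the divided difference remainder, the control of its sign, and the resulting bases. We do not claim to list all dual feasible bases of (2): our necessary conditions and upper estimates concern saturated bases.

Section 2 introduces saturated sets, and Section 3 contains the remainder theorem. Section 4 gives the criterion for dual feasibility. In Section 5 we present the algorithms and count the bases. Section 6 contains examples.

## 2 Saturated Sets of Nodes

A *box of order* $\alpha$ is a set $T=T_1\times\dots\times T_s\subset Z$ with $|T_j|=\alpha_j+1$. The divided difference of $f$ on it is
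$$[T;f]=\sum_{z\in T}f(z)\prod_{j=1}^s\ \prod_{a\in T_j\setminus\{z_j\}}(z_j-a)^{-1}.$$
It equals $1$ for $f=z^\alpha$. It vanishes for any polynomial whose degree in some $z_j$ is less than $\alpha_j$.

For a tuple $S=(S_1,\dots,S_s)$ with $S_j\subset Z_j$ put
$$\omega_S(z)=\prod_{j=1}^s\prod_{a\in S_j}(z_j-a).$$
The *order* of $S$ is $(|S_1|,\dots,|S_s|)$. We call $S$ a *cover* of $B$ if $\omega_S$ vanishes on $B$. Note that
$$\text{if $S$ covers a box $T$, then $T_k\subset S_k$ for some $k$.}\tag{6}$$
Otherwise we could choose $z_k\in T_k\setminus S_k$ for every $k$.

In the next definition and the two lemmas, $H$ may be any finite nonempty downward closed subset of $\mathbb N^s$, with $\Gamma$ the set of minimal elements of its complement.

**Definition 2.1** *A set $B\subset Z$ is saturated if $|B|=|H|$ and $B$ has a cover $S(\gamma)$ of order $\gamma$ for every $\gamma\in\Gamma$. We write $\omega_\gamma=\omega_{S(\gamma)}$.*

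The Cartesian set (5) is saturated, with $S_j(\gamma)=\{x_{ji}: i<\gamma_j\}$. The first lemma is the usual division argument for Gröbner bases.

**Lemma 2.1** *Let a tuple $S(\gamma)$ of order $\gamma$ be given for each $\gamma\in\Gamma$, and let $W$ be the set of common zeros in $Z$ of the $\omega_\gamma$. Then $|W|\le|H|$. If these tuples cover a saturated set $B$, then $B=W$, the set $B$ is a basis, and $L_Bz^\beta$ is a combination of monomials dividing $z^\beta$. Moreover $\omega_\gamma=z^\gamma-L_Bz^\gamma$, so $B$ determines the tuples $S(\gamma)$.*

**Proof.** If $\beta\notin H$, choose $\gamma\in\Gamma$ with $\gamma\le\beta$. Then
$$z^\beta=z^{\beta-\gamma}\omega_\gamma+\text{a combination of proper divisors of }z^\beta.\tag{7}$$
By induction on $|\beta|$, every $z^\beta$ agrees on $W$ with a combination of the $z^\alpha$, $\alpha\in H$, $\alpha\le\beta$. Hence restriction maps $\Pi_H$ onto $\mathbb R^W$, and $|W|\le|H|$. If $B\subset W$ and $|B|=|H|$, then $B=W$ and the restriction map is bijective. Finally, $z^\gamma-\omega_\gamma$ belongs to $\Pi_H$ by the minimality of $\gamma$, and it agrees with $z^\gamma$ on $B$. $\square$

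**Lemma 2.2** *Let $B$ be saturated and let $\alpha$ be a maximal element of $H$. For each $k$ choose $\gamma^k\in\Gamma$ with $\gamma^k\le\alpha+e_k$. Then $T=S_1(\gamma^1)\times\dots\times S_s(\gamma^s)$ is a box of order $\alpha$ contained in $B$, and $[T;f]$ is the coefficient of $z^\alpha$ in $L_Bf$.*

**Proof.** Since $\gamma^k\not\le\alpha$, we have $\gamma^k_k=\alpha_k+1$. Thus $T$ has order $\alpha$. We prove
$$[T;f]=[T;L_Bf]\tag{8}$$
for $f=z^\beta$ by induction on $|\beta|$. If $\beta\not\ge\alpha$, both sides vanish by Lemma 2.1. If $\beta=\alpha$, then $L_Bf=f$. In the remaining case $\beta\ge\alpha+e_k\ge\gamma^k$ for some $k$. The polynomial $z^{\beta-\gamma^k}\omega_{\gamma^k}$ vanishes on both $T$ and $B$, so it satisfies (8). Now (7) completes the induction.

By linearity (8) holds for every $f$ on $Z$. The indicator of a point of $T\setminus B$ would violate it, so $T\subset B$. As $\alpha$ is maximal, the right hand side of (8) is the coefficient of $z^\alpha$. $\square$

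We return to the set $H$ in (1). For a saturated $B$ and $|\alpha|=m$ define $T(\alpha)=T_1(\alpha)\times\dots\times T_s(\alpha)$ by
$$T_k(\alpha)=\begin{cases}S_k((m_k+1)e_k),&\text{if }\alpha=me_k,\\ S_k(\alpha+e_k),&\text{otherwise.}\end{cases}\tag{9}$$
Apply Lemma 2.2 to $\alpha$ if it is mixed, and to $m_je_j$ if $\alpha=me_j$. We obtain
$$T(\alpha)\subset B,\qquad |T_k(\alpha)|\ge\alpha_k+1,\quad\text{with equality if }\alpha\ne me_k.\tag{10}$$

## 3 A Theorem on Lagrange Interpolation at Saturated Sets

For $\gamma\ne0$ let $t(\gamma)$ be the largest index $j$ with $\gamma_j>0$. To each $\gamma\in\Gamma$ we assign a vector $\alpha(\gamma)$ of total order $m$ and an index set $M(\gamma)$:
$$\begin{array}{lll}
\alpha(\gamma)=\gamma-e_{t(\gamma)},&M(\gamma)=\{t(\gamma),\dots,s\}\cup\{j:\gamma_j=m\},&\text{if $\gamma$ is mixed},\\[2pt]
\alpha(\gamma)=me_j,&M(\gamma)=\{j\},&\text{if }\gamma=(m_j+1)e_j.
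\end{array}\tag{11}$$
In both cases $\alpha(\gamma)=me_k$ implies $k\in M(\gamma)$.

Let $B$ be saturated. For $z\in Z$ with $\omega_\gamma(z)\ne0$, let $D(\gamma,z)$ be the box with sides
$$D_k(\gamma,z)=\begin{cases}S_k(\gamma)\cup\{z_k\},&k\in M(\gamma),\\ T_k(\alpha(\gamma)),&k\notin M(\gamma).\end{cases}\tag{12}$$
By (10) this box has order $\gamma$.

**Theorem 3.1** *Let $H$ be given by (1). If $B$ is saturated, then for every function $f$ on $Z$ and every $z\in Z$,*
$$f(z)-L_Bf(z)=\sum_{\gamma\in\Gamma}\omega_\gamma(z)\,[D(\gamma,z);f],\tag{13}$$
*where the terms with $\omega_\gamma(z)=0$ are omitted.*

*Conversely, suppose that a basis $B$ satisfies (13) for all $f$ and $z$, with some tuples $S(\gamma)$ and some boxes $D(\gamma,z)$ of order $\gamma$. Then $B$ is saturated.*

**Proof.** We first show that each $\beta\notin H$ dominates some $\gamma\in\Gamma$ for which $\beta-\gamma$ vanishes outside $M(\gamma)$. For pure $\beta$ this is clear. Let $\beta$ be mixed, and let $j$ be the first index with $\beta_j>0$. If $\beta_j\ge m$, take $\gamma=me_j+e_t$, where $t$ is the second index with $\beta_t>0$. If $\beta_j<m$, let $t$ be the first index with $\beta_1+\dots+\beta_t\ge m+1$, and take
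$$\gamma=(\beta_1,\dots,\beta_{t-1},\ m+1-\beta_1-\dots-\beta_{t-1},\ 0,\dots,0).$$
In both cases $\gamma$ is mixed and has the required property. (This is a variant of the decomposition of monomials in Eliahou and Kervaire (1990).)

We may regard $f$ as a polynomial. Repeated use of (7), with these choices of $\gamma$, gives
$$f=P+\sum_{\delta\in\Gamma}q_\delta\,\omega_\delta,\tag{14}$$
where $P\in\Pi_H$ and $q_\delta$ is a polynomial in the variables with indices in $M(\delta)$. The sum vanishes on $B$, hence $P=L_Bf$.

Fix $\gamma$ and $z$ with $\omega_\gamma(z)\ne0$, and write $D=D(\gamma,z)$, $\alpha=\alpha(\gamma)$. To obtain (13) it suffices to prove $[D;f]=q_\gamma(z)$. No element of $H$ dominates $\gamma$, so $[D;P]=0$. Next,
$$[D;q_\gamma\omega_\gamma]=q_\gamma(z).$$
Indeed, in a variable $k\notin M(\gamma)$ we take a divided difference of order $\gamma_k$ of a monic polynomial of degree $\gamma_k$. In a variable $k\in M(\gamma)$ only the node $z_k$ contributes, and its weight cancels the factor of $\omega_\gamma$ in that variable.

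It remains to prove
$$[D;q_\delta\omega_\delta]=0\qquad\text{for }\delta\in\Gamma,\ \delta\ne\gamma.\tag{15}$$
Either of the following conditions implies (15).

(A) $\delta_i<\gamma_i$ for some $i\notin M(\delta)$. Then $q_\delta\omega_\delta$ has degree less than $\gamma_i$ in the $i$th variable.

(B) $T_k(\alpha)\subset S_k(\delta)$ for some $k\notin M(\gamma)$. Then $\omega_\delta$ vanishes on $D$.

If $\delta=(m_j+1)e_j$, then $\gamma_i>0$ for some $i\ne j$, and (A) holds. Let $\delta$ be mixed. Since $S(\delta)$ covers $T(\alpha)\subset B$, relation (6) gives an index $k$ with $T_k(\alpha)\subset S_k(\delta)$. If $k\notin M(\gamma)$, we have (B).

Suppose that $k\in M(\gamma)$. By (10),
$$\alpha_k+1\le\delta_k\le m,$$
so $\alpha\ne me_k$. In view of (11), $\gamma$ is then mixed and $k\ge t(\gamma)$. Thus $\gamma_k\le\alpha_k+1\le\delta_k$, and $\gamma_i=0$ for $i>k$. Distinct elements of $\Gamma$ are incomparable, so there is an $i<k$ with $\delta_i<\gamma_i$. For this index $i<k\le t(\delta)$ and $\delta_i<\gamma_i\le m$. Hence $i\notin M(\delta)$, and (A) holds. This proves (15), and with it (13).

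For the converse take $f=z^\gamma$, $\gamma\in\Gamma$. Its divided differences of order $\gamma$ equal $1$, and those of the other orders in $\Gamma$ vanish. So (13) reads $\omega_\gamma=z^\gamma-L_Bz^\gamma$ on $Z$, and $S(\gamma)$ covers $B$. $\square$

**Remark 3.1** Formula (13) also holds at points outside $Z$, provided $f$ is defined at the nodes involved, because the sets $Z_j$ may be enlarged. For Cartesian $B$, with the variables numbered in reverse, it is Theorem 3.1 of Nagy and Prékopa (2000). The pure orders give their residual $R_{1I}$, and the mixed orders give $R_{2I}$. The new freedom is that $S_j(\gamma)$ may depend on the whole vector $\gamma$, and not only on $\gamma_j$.

## 4 Bounds Obtained from Saturated Bases

Given signs $\varepsilon_\gamma=\pm1$, $\gamma\in\Gamma$, let $\mathcal F_\varepsilon$ be the class of functions satisfying
$$\varepsilon_\gamma[T;f]\ge0\quad\text{for every $\gamma\in\Gamma$ and every box $T\subset Z$ of order $\gamma$}.\tag{16}$$
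If all signs are positive, this is the class $\mathcal F$.

**Theorem 4.1** *A saturated basis $B$ is dual feasible for $\mathcal F_\varepsilon$ in the minimization problem (2) if and only if*
$$\varepsilon_\gamma\,\omega_\gamma(z)\ge0\qquad\text{for all }\gamma\in\Gamma,\ z\in Z.\tag{17}$$
*Suppose that (17) holds, that $f$ satisfies (16) with strict inequalities, and that the moments are those of a distribution with support exactly $B$. Then the bound (3) is sharp, and every other dual feasible basis gives a strictly weaker bound.*

*The same assertions hold for maximization, with (3) and (17) reversed.*

**Proof.** Under (16) and (17) every term in (13) is nonnegative. Conversely, $f=\varepsilon_\gamma z^\gamma$ belongs to $\mathcal F_\varepsilon$, and $f-L_Bf=\varepsilon_\gamma\omega_\gamma$.

If $X$ has support $B$, then (3) is an equality. By Lemma 2.1, at each $z\notin B$ some $\omega_\gamma(z)$ is nonzero. Strictness in (16) therefore gives $f>L_Bf$ outside $B$. Let a dual feasible basis $B'$ give the same bound. Then the nonnegative function $f-L_{B'}f$ has expectation zero, so it vanishes on $B$. Hence $L_{B'}f=L_Bf$, which forces $B'\subset B$ and $B'=B$.

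For maximization replace $f$ by $-f$. $\square$

The moment vectors in the second assertion form a nonempty open subset of the hyperplane $\mu_0=1$. Thus, under strict inequalities in (16), no basis satisfying (17) is redundant. The next theorem shows how few of these bases are Cartesian in the case of $\mathcal F$.

**Theorem 4.2** *Let $s\ge3$, and let the Cartesian basis (5) be dual feasible for $\mathcal F$. Put $\eta=1$ for minimization and $\eta=-1$ for maximization. Then one of the following holds.*

*(a) For every $j$, the nodes $x_{j0},\dots,x_{j,m-1}$ are the $m$ smallest elements of $Z_j$ in increasing order, and $\eta=1$.*

*(b) For every $j$, they are the $m$ largest elements in decreasing order, and $\eta=(-1)^{m+1}$.*

*In particular, for odd $m$ there is no such basis in the maximization problem. If all $m_j=m$, there are at most two such bases altogether.*

**Proof.** By Theorem 4.1, $\eta\,\omega_\gamma\ge0$ on $Z$. The univariate factors of the mixed $\omega_\gamma$ are the products $\prod_{i<a}(z_j-x_{ji})$, $0\le a\le m$. None of them vanishes identically on $Z_j$, so each has a constant sign $\sigma_{ja}$ outside its zeros, and
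$$\sigma_{1\gamma_1}\cdots\sigma_{s\gamma_s}=\eta\qquad\text{for mixed }\gamma\in\Gamma.$$

Let $i,j,k$ be distinct and $1\le a\le m$. Comparing $ae_i+(m+1-a)e_k$ with $ae_j+(m+1-a)e_k$, we see that $\sigma_{ja}=\sigma_a$ is independent of $j$. For $a<m$, comparison of $ae_i+e_j+(m-a)e_k$ with $(a+1)e_i+(m-a)e_k$ gives $\sigma_{a+1}=\sigma_a\sigma_1$. Hence $\sigma_a=\sigma_1^a$ and $\eta=\sigma_1^{m+1}$.

It follows that for $0\le a<m$ the factor $z_j-x_{ja}$ has sign $\sigma_1$ on $Z_j\setminus\{x_{j0},\dots,x_{ja}\}$. This is (a) if $\sigma_1=1$, and (b) if $\sigma_1=-1$. If $m_j=m$, the inequality for $\gamma=(m+1)e_j$ determines $x_{jm}$ in the same way. $\square$

## 5 Min and Max Algorithms and the Number of Bases in Any Dimension

Let $p,q\ge0$ and $1\le\nu=p+q\le m+1$. An *end system of type* $(p,q)$ assigns to every $\gamma$ with $|\gamma|=\nu$ a decomposition
$$\gamma=l(\gamma)+r(\gamma),\qquad l(\gamma),r(\gamma)\in\mathbb N^s,\quad|l(\gamma)|=p,\quad|r(\gamma)|=q.$$
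Its set $S_j(\gamma)$ consists of the $l_j(\gamma)$ smallest and the $r_j(\gamma)$ largest elements of $Z_j$. Consequently
$$(-1)^q\,\omega_\gamma\ge0\quad\text{on }Z.\tag{18}$$
By Lemma 2.1, applied to $\{\alpha:|\alpha|<\nu\}$, these polynomials have at most $\binom{\nu-1+s}{s}$ common zeros. We call the system *saturated* if this number is attained. The unique systems of types $(1,0)$ and $(0,1)$ are saturated.

**Lemma 5.1** *Let $(l,r)$ be a saturated end system of type $(p,q)$, with $\nu=p+q\le m$. Choose a linear order of $\{1,\dots,s\}$. For $|\gamma|=\nu+1$ let $t$ be the last index in this order with $\gamma_t>0$, and put*
$$l'(\gamma)=l(\gamma-e_t)+e_t,\qquad r'(\gamma)=r(\gamma-e_t).$$
*Then $(l',r')$ is a saturated end system of type $(p+1,q)$. Adding $e_t$ to $r$ instead gives a saturated end system of type $(p,q+1)$.*

**Proof.** By symmetry it suffices to prove the first assertion for the natural order. Let $W$ be the zero set of the given system. The element $a_j=z_{jp}$ belongs to none of the sets $S_j(\gamma)$, and so it is not the $j$th coordinate of any point of $W$. For $|\gamma|=\nu+1$ form $S'(\gamma)$ from $S(\gamma-e_{t(\gamma)})$ by adding $a_{t(\gamma)}$ to the set with index $t(\gamma)$.

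Let $W_k$ be the projection of $W$ on the first $k$ coordinates, with $W_0$ consisting of the empty tuple. No nonzero polynomial of degree less than $\nu$ vanishes on $W$, hence $|W_k|\ge\binom{\nu-1+k}{k}$. The points
$$(b,a_{k+1},\dots,a_s),\qquad b\in W_k,\quad k=0,\dots,s,\tag{19}$$
are distinct, and every $S'(\gamma)$ covers them. Indeed, if $t(\gamma)>k$, the new factor vanishes. If $t(\gamma)\le k$, the old product involves only the first $k$ variables and vanishes at $b$. Thus the $\omega_{S'(\gamma)}$ have at least
$$\sum_{k=0}^s\binom{\nu-1+k}{k}=\binom{\nu+s}{s}$$
common zeros.

The set $S'_j(\gamma)$ consists of $l'_j(\gamma)$ of the $p+1$ smallest elements of $Z_j$ and $r'_j(\gamma)$ of the $q$ largest. For $j=1,\dots,s$ in turn, replace it, for all $\gamma$, by the $l'_j(\gamma)$ smallest and the $r'_j(\gamma)$ largest elements. We check that this compression does not decrease the number of common zeros.

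Take a grid line parallel to the $j$th axis. Let $G$ be the set of those $\gamma$ whose factors in the other variables do not vanish on it; $G$ contains $(\nu+1)e_j$. The common zeros on the line correspond to $\bigcap_{\gamma\in G}S'_j(\gamma)$. Their number is at most $\min_Gl'_j+\min_Gr'_j$ before the replacement, and at least this much after it. Lemma 2.1 now completes the proof. $\square$

**Min (Max) Algorithm**

*Step 0.* Choose a word $w_1\dots w_{m+1}$ in the letters $\mathsf L,\mathsf R$, with an even (odd) number $q$ of letters $\mathsf R$. Put $p=m+1-q$. Choose linear orders $\prec_1,\dots,\prec_{m+1}$ of $\{1,\dots,s\}$.

*Step 1.* For each $\gamma$ with $|\gamma|=m+1$ start from $l=r=0$. For $i=m+1,m,\dots,1$, let $t$ be the $\prec_i$-last index at which $\gamma-l-r$ is positive. Add $e_t$ to $l$ if $w_i=\mathsf L$, and to $r$ otherwise. The final vectors define an end system, with sets $S_j(\gamma)$.

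*Step 2.* Form
$$B_0=\bigcup_{|\alpha|=m}S_1(\alpha+e_1)\times\dots\times S_s(\alpha+e_s).\tag{20}$$

*Step 3.* For each $j$ choose a set $K_j\subset\{z_{jp},\dots,z_{j,n_j-q}\}$ of $m_j-m$ elements. It should consist of disjoint pairs of consecutive elements, together with $z_{jp}$ if $m_j-m$ is odd. Obtain $B$ by adding to $B_0$, for each $j$, the points with $z_j\in K_j$ and $z_k\in S_k(me_j+e_k)$ for all $k\ne j$.

**Theorem 5.2** *For all $s\ge2$ and $1\le m\le m_j\le n_j$, the Min (Max) Algorithm produces a saturated basis that is dual feasible for $\mathcal F$ in the minimization (maximization) problem (2). The same is true if Steps 2 and 3 are applied to any saturated end system of type $(p,q)$ with $p+q=m+1$ and $q$ even (odd). The covers of $B$ of mixed orders are those of the end system.*

**Proof.** Step 1 is the iteration of Lemma 5.1, so its system is saturated. It is therefore enough to consider an arbitrary saturated end system, with zero set $W$.

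By Lemma 2.2, applied to $\{\alpha:|\alpha|\le m\}$, the boxes in (20) lie in $W$. Conversely, let $b\in W$, and let $\ell$ interpolate the indicator of $b$ on $W$. Its degree is exactly $m$, since otherwise $(z_1-b_1)\ell$ would be a nonzero polynomial of degree at most $m$ vanishing on $W$. By Lemma 2.2 the indicator of $b$ has a nonzero divided difference on one of the boxes in (20), so $b$ lies in that box. Thus $B_0=W$.

The box in (20) belonging to $\alpha=me_j$ consists of $m+1$ points on a line parallel to the $j$th axis. A mixed $\omega_\gamma$ has degree at most $m$ in $z_j$, so it vanishes on the whole line. Step 3 adds $m_j-m$ points of this line. For each of them, $j$ is the only index $k$ with $z_k\notin S_k((m+1)e_k)$. Hence all added points are new and distinct, and $|B|=|H|$. Also, the $j$th coordinate of every point of $B$ lies in $S_j((m+1)e_j)\cup K_j$, which gives a cover of order $(m_j+1)e_j$. So $B$ is saturated.

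Finally, $\prod_{a\in K_j}(z_j-a)\ge0$ on $Z_j\setminus S_j((m+1)e_j)$. Therefore (18) holds for all $\gamma\in\Gamma$, and Theorem 4.1 applies. $\square$

**Remark 5.1** If all orders $\prec_i$ are natural, Step 1 cuts the word into consecutive pieces of lengths $\gamma_1,\dots,\gamma_s$ and reads $S_j(\gamma)$ from the $j$th piece. This rule adapts the box polarization of Nagel and Reiner (2009), with the positions assigned to the two ends of $Z_j$. For $s=2$ it gives the mixed covers of the Min and Max Algorithms of Nagy and Prékopa. For $s\ge3$ the middle pieces move with $\gamma$, which is impossible for a Cartesian set.

We now count the saturated bases that are dual feasible for $\mathcal F$, whether or not they arise from Step 1.

**Theorem 5.3** *Let $s\ge2$, $m\ge2$, and let $N$ be the number of saturated bases that are dual feasible for $\mathcal F$ in one of the two problems (2). Then*
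$$N\ge s^{\binom{\lfloor m/2\rfloor+s-2}{s-1}}.\tag{21}$$
*If all $m_j=m$, then also*
$$N\le2^{\,s\binom{m+s-1}{s-1}},\tag{22}$$
*so that $N=2^{\Theta(m^{s-1})}$ for fixed $s$.*

**Proof.** *The lower estimate.* Put $h=\lfloor m/2\rfloor-1$ and $g(d)=h+1-|d|$ for $d\in\mathbb N^s$. For each $d$ with $|d|=h$ choose an order $\prec_d$ of $\{1,\dots,s\}$ that is either natural or differs from the natural order by the interchange of two neighbours. For all other $d$ let $\prec_d$ be natural. The number of possible choices is the right hand side of (21).

Each $\gamma$ with $|\gamma|=2h+2$ has a unique form $\gamma=2d+1_O$, where $1_O$ is the indicator vector of a set $O$ of $2g(d)$ indices. Let $O'$ and $O''$ be the first and second halves of $O$ in the order $\prec_d$, and define
$$r(\gamma)=d+1_{O'},\qquad l(\gamma)=d+1_{O''}.\tag{23}$$
This is an end system of type $(h+1,h+1)$. We prove that it is saturated by exhibiting enough zeros.

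For $c\in\mathbb N^s$ with $|c|\le h$ and $u\in\{0,1\}^s$, let $z(c,u)$ have $j$th coordinate $z_{jc_j}$ if $u_j=0$, and $z_{j,n_j-c_j}$ if $u_j=1$. These points are distinct because $2h<n_j$. Let $U_c$ be the set of words $u$ which, read in the order $\prec_c$, have no subsequence $0^{g(c)}1^{g(c)}$.

We count $U_c$ by the familiar greedy argument. Match the pattern from left to right, advancing whenever possible. The positions at which the match advances determine a word of $U_c$, and they may be any set of fewer than $2g(c)$ positions. The pairs $(c,u)$ with $u\in U_c$ are thus as numerous as the vectors $2c+1_J$ of total order at most $2h+1$. There are $\binom{2h+1+s}{s}$ of them, which is the required number.

It remains to show that $\omega_\gamma(z(c,u))\ne0$ implies $u\notin U_c$. By (23), nonvanishing implies $c\ge d$. It also implies that, among the indices with $c_j=d_j$, we have $u_j=0$ on $O'$ and $u_j=1$ on $O''$. If $c=d$, this is the forbidden subsequence.

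Otherwise put $k=|c|-|d|\ge1$. Then $|d|<h$, so $\prec_d$ is natural. At most $k$ indices have $c_j>d_j$, and $g(d)=g(c)+k$. In the natural order, $u$ therefore contains a subsequence $0^a1^b$ with
$$a,b\ge g(c),\qquad a+b\ge2g(c)+1.$$
An interchange of two neighbours can disturb this subsequence only by exchanging its last $0$ and its first $1$. In that case discard one of these two letters, taken from a block of length greater than $g(c)$. In either case $0^{g(c)}1^{g(c)}$ remains in the order $\prec_c$, so $u\notin U_c$. Hence (23) is saturated.

Since $2h+2\le m$, we can apply Lemma 5.1 once or twice, with the natural order, to reach $p+q=m+1$ with either parity of $q$. We use the same extension steps for all choices. Theorem 5.2 then gives a dual feasible basis.

Different choices give different bases. The basis determines its mixed covers by Lemma 2.1. Their sets are proper subsets of the $Z_j$, so they determine $l$ and $r$ on mixed vectors. In each extension step, the old values at $\gamma$ are recovered from the new values at $\gamma+e_s$. Finally, for $|d|=h$ and $i\ne j$, the value of (23) at $2d+e_i+e_j$ tells whether $i\prec_dj$. This proves (21).

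*The upper estimate.* Let all $m_j=m$, and let $B$ be one of the bases counted. For $|\alpha|=m$ and $k\ne j$ we have
$$S_j(\alpha+e_k)\subset S_j(\alpha+e_j).\tag{24}$$
For polarizations this is a case of Lemma 2.5 in Almousa, Fløystad and Lohne (2022); here is a direct proof. If $\alpha_j=0$, the left hand side is empty. Otherwise apply (6) to the box $T(\alpha+e_k-e_j)$ and the cover $S(\alpha+e_j)$. By cardinality the inclusion can hold only in the $j$th coordinate, where it is (24).

By Theorem 4.1, the products of the factors $z_j-a$ over the two sets in (24) do not change sign on $Z_j$. Here we use again that no univariate factor of a mixed $\omega_\gamma$ vanishes identically. The one additional element of the larger set must therefore be the smallest or the largest element of $Z_j\setminus S_j(\alpha+e_k)$.

If the sets $S_j(\alpha+e_j)$ are chosen in order of increasing $\alpha_j$, there are thus at most two possibilities for each. There are $s\binom{m+s-1}{s-1}$ pairs $(\alpha,j)$, and these sets determine $B$. This proves (22). $\square$

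## 6 Illustrative Examples

In both examples $Z_j=\{0,\dots,n_j\}$, all $m_j=m$, and the orders in Step 0 are natural.

**Example 6.1** Run the Max Algorithm with the word $\mathsf L\cdots\mathsf L\mathsf R$. No compression is needed in Lemma 5.1, and (19) gives
$$B=\{(i_1,\dots,i_k,n_{k+1},\dots,n_s):\ 0\le k\le s,\ \ i_1+\dots+i_k\le m-1\}.$$
For $|\alpha|=m$ we have $T_k(\alpha)=\{0,\dots,\alpha_k\}$ if $k<t(\alpha)$, and $T_k(\alpha)=\{0,\dots,\alpha_k-1\}\cup\{n_k\}$ otherwise.

Expand $L_Bf$ in the polynomials $\binom z\alpha=\prod_j\binom{z_j}{\alpha_j}$. Lemma 2.2 gives the coefficients with $|\alpha|=m$. The others are the forward differences $\Delta^\alpha f(0)$, because $B$ contains all points of $Z$ with $|z|<m$. Writing $\alpha!=\alpha_1!\cdots\alpha_s!$, we obtain for every $f\in\mathcal F$
$$E[f(X)]\le\sum_{|\alpha|<m}\Delta^\alpha f(0)\,E\binom X\alpha+\sum_{|\alpha|=m}\alpha!\,[T(\alpha);f]\,E\binom X\alpha .$$
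For $m=1$ the basis is a chain of vertices of the grid, as in the Lovász (1983) extension. For $s\ge3$ and odd $m$, Theorem 4.2 shows that no Cartesian basis gives an upper bound valid on all of $\mathcal F$.

**Example 6.2** Let $s=3$, $m=2$ and $n_1=n_2=n_3=9$. The Min Algorithm with the word $\mathsf{LRR}$ gives the ten points
$$\begin{gathered}(0,0,0),\ (0,0,8),\ (0,0,9),\ (0,8,9),\ (0,9,8),\\ (0,9,9),\ (8,9,9),\ (9,8,9),\ (9,9,8),\ (9,9,9).\end{gathered}$$
For $f=z_1z_2z_3\in\mathcal F$ the remainder (13) is $z_1(z_2-9)(z_3-9)$. Together with Example 6.1 this yields
$$9\mu_{110}+9\mu_{101}-81\mu_{100}\le E[X_1X_2X_3]\le9\mu_{110}.$$

Suppose that all first order moments equal $4.5$ and all second order moments equal $28.5$. This is the case if $X_1=X_2=X_3$ is uniformly distributed. The bounds are then **148.5** and **256.5**. The two Cartesian bases of Theorem 4.2 have remainders $z_1z_2z_3$ and $(z_1-9)(z_2-9)(z_3-9)$, and they give **0** and **405**.

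If the moments are instead those of the uniform distribution on the ten points, then $\mu_{100}=3.5$ and $\mu_{110}=\mu_{101}=30.6$. The new lower bound is **267.3** and it is sharp, while the Cartesian lower bound is again **0**.
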